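# A Cube-Root Law for Detecting Low-Rank, Edge-Sparse Changes in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a change in a dynamic network on $n$ nodes must be for detection when it has bounded rank and alters at most $m$ edge probabilities. Known boundaries for sparse low-rank changes count the affected nodes, and matching $m$ edges with $\sqrt m$ nodes suggests the rate $\sqrt m$. We show that for $m>\sqrt{n\log n}$ the minimax rate is instead $\{nm\log(n^2/m)\}^{1/3}$, because thin rectangles are much harder to detect than square blocks. We find the rate for every $m$ without logarithmic loss. One test attains it for all $m$, with an unknown inhomogeneous baseline and no lower bound on the network density. In the cube-root regime we also prove a sharp threshold, whose constant is the value of an extremal problem for low-rank matrices. We solve this problem for changes of rank two and determine the constant within 11% for every fixed even rank.

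## 1 Introduction

Networks of communication, trade or collaboration are often recorded repeatedly on a fixed set of nodes. In the standard model one observes adjacency matrices $X^{(1)},\dots,X^{(T)}$ on $n$ nodes. Their entries above the diagonal are independent Bernoulli variables, and the mean matrices $\Theta^{(t)}$ have entries at most $\rho$.

A basic task is to test whether the mean matrix jumps from $\Theta_1$ to $\Theta_2$ after some time $\tau$. With $\Delta=\Theta_1-\Theta_2$, the signal strength is $\frac{\tau(T-\tau)}{T}\sum_{i<j}\Delta_{ij}^2$. We ignore logarithmic factors in the following summary. The results of Enikeeva and Klopp (2021) give the detection boundary $\rho n$ when $\Delta$ has bounded rank. Fan, Liu, Lv and Sun (2025) add sparsity in two ways. For low-rank changes confined to $s$ nodes, they report the boundary $\rho s$ under conditions on eigenvalues and eigenvectors. For changes of unrestricted rank in $m$ entries, they obtain $\rho\min(m,n)$, as in the Gaussian problem of Liu, Gao and Samworth (2021).

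Fan et al. compare these two boundaries by matching $m$ with $s^2$. However, a low-rank change in $m$ edges need not involve few nodes. If a small group of accounts gains a large common audience, then $\Delta=uv^\top+vu^\top$ has rank two, and its support is a thin rectangle with far more than $\sqrt m$ nodes. This leaves a question open. *How much does low rank help when sparsity means that few edges change?*

For $m=n^\beta$, our answer is the last row of the table.

| Structure of $\Delta$ | Exponent of $n$ in the boundary | Value at $m=n$ |
|---|---|---|
| $m$ edges, any rank | $\min(\beta,1)$ | $1$ |
| $\sqrt m$ nodes, bounded rank | $\beta/2$ | $1/2$ |
| $m$ edges, bounded rank | $\min\{\beta,(1+\beta)/3\}$ | $2/3$ |

Thus low rank gives no polynomial gain until about $\sqrt n$ edges change, and a cube-root law holds beyond that point.

We make three contributions. First, we find the minimax rate for all $m$, $T$ and $\rho$, with a test that adapts to $m$. Second, we prove a sharp threshold in the cube-root regime. Third, we bound its constant through an inequality linking the rank, the row sparsities and the Gram entries of a matrix.

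Matrices that are both low-rank and entrywise sparse were studied for estimation by Richard, Savalle and Vayatis (2012). Minimax theory has mostly treated row and column sparsity (Yang, Ma and Buja, 2016; Cai and Wu, 2020). The closest testing results concern an elevated $a\times b$ submatrix (Butucea and Ingster, 2013), for which Chhor and Knight (2025) and Knight and Chhor (2026) obtain the rate for every given shape. In our units, one term of that rate is $b\log\{1+nb^{-2}\log(e\binom na)\}$, and maximizing it over $ab=m$ suggests the order found here. Their Bernoulli upper bound assumes a known constant baseline, a known shape and a sufficiently dense graph. We allow every bounded-rank change, with arbitrary signs, magnitudes and support, and make none of these three assumptions. We know of no earlier detection boundary for this class.

Section 2 establishes the rate, Section 3 treats the constant, and Section 4 lists open questions. All proofs are in the Supplementary Material.

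### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $M_{I,J}$ for a submatrix. The *energy* of a matrix, row or column is the sum of its squared entries. For symmetric $M$, let $\mathcal E(M)=\sum_{i<j}M_{ij}^2$. Put $H(s)=s\log(en/s)$ for $0<s\le n$ and $H(s)=n$ for $s>n$. This function is nondecreasing, and $H(xs)\le xH(s)$ for $x\ge1$.

Unless stated otherwise, the constants $c,C$ and those implicit in $\asymp$ depend only on the parameters $K,h,\alpha,\eta$ introduced below. We assume throughout that $n$ exceeds such a constant.

## 2 Minimax rate of detection boundary

### 2.1 Formulation of the testing problem

Fix an integer $K\ge1$, a number $h\in(0,1/2)$, and $0<\alpha<\eta<1$. Let $0<\rho\le1/2$ and $1\le m\le\binom n2$, and let $hT\ge2$ be an integer. All mean matrices are symmetric with entries in $[0,\rho]$. Their diagonals are unobserved and matter only for ranks.

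The null hypothesis is that $\Theta^{(t)}$ does not depend on $t$. Put $N_\tau=\tau(T-\tau)/T$. The alternative $\mathcal A(\epsilon)$ consists of all sequences with a single change point $\tau\in[hT,(1-h)T]$ such that
$$
\operatorname{rank}(\Delta)\le2K,\qquad \#\{i<j:\Delta_{ij}\ne0\}\le m,\qquad N_\tau\,\mathcal E(\Delta)\ge\epsilon^2 .
$$
The detection boundary $\epsilon_*$ is the infimum of those $\epsilon$ for which some level-$\alpha$ test has power at least $\eta$ throughout $\mathcal A(\epsilon)$. Define
$$
R=R(n,m)=\begin{cases} m\log\big(1+\sqrt{n\log n}/m\big) & \text{if } m\le\sqrt{n\log n},\\[2pt] \{nm\log(n^2/m)\}^{1/3} & \text{if } m>\sqrt{n\log n}.\end{cases}
$$

### 2.2 Lower bound result

**Theorem 1 (Lower bound).** *We have $\epsilon_*^2\ge c\rho\min(R,\,mT\rho)$.*

The second term reflects only that $\mathcal A(\epsilon)$ is empty when $\epsilon^2>mT\rho^2/4$. To explain the cube root, set
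$$
L=\tfrac23\log(n^2/m),\qquad b=(nmL)^{1/3},\qquad a=m/b .
$$
These quantities satisfy
$$
b^2=naL,\qquad n/a=e^{L}L^{1/3},\qquad b/a=b^2/m=e^{L/2}L^{2/3},\qquad H(a)\asymp aL. \tag{1}
$$
Consider a change on an $a\times b$ rectangle with a constant signal-to-noise ratio in each column. If its rows were known, the log-likelihood ratio would be of order $b^2/n$. Searching for the rows costs $H(a)$, and (1) says that these two terms balance.

### 2.3 Upper bound result on a self-normalized test

Let $T_0=\lfloor hT/2\rfloor$ and define
$$
D^{(t)}=\frac{X^{(t)}-X^{(T+1-t)}}{\sqrt{2\rho T_0}},\qquad Y=\sum_{t\le T_0}D^{(t)},\qquad \dot Y=\sum_{T_0<t\le2T_0}D^{(t)}.
$$
For $s\in[n]$, let $\mathcal U_s$ consist of the vectors in the unit ball of $\mathbb R^n$ with at most $s$ nonzero entries, all in $(16Ks)^{-1/2}\mathbb Z$. A *probe of size $s$* is a family $(\xi_k)$ of one of two kinds.

1. The family $\{u_iv_jD^{(t)}_{ij}:u_iv_j\ne0,\ t\le T_0\}$, where $u,v\in\mathcal U_s$ have disjoint supports.
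2. The family $\{g(U_j)g(\dot U_j):u_j=0\}$, where $u\in\mathcal U_s$, $U=Yu$ and $\dot U=\dot Yu$. Here $g(x)$ is either $\operatorname{sign}(x)\mathbb I(|x|>r)$ or $\operatorname{sign}(x)\min(|x|,r)$, with $r\in[n]$.

Let $\Pi_s$ be the number of probes of size $s$. The test $\psi$ rejects if some probe, of some size $s$, satisfies
$$
\sum_k\xi_k>\Big\{2\log(n\Pi_s/\alpha)\sum_k\xi_k^2\Big\}^{1/2}.
$$
Products of independent copies were used by Wang, Yu and Rinaldo (2021) and Fan et al. (2025). Chhor and Knight (2025) scan thresholded column statistics over sets of rows. Self-normalization under symmetry goes back to Efron (1969).

**Theorem 2 (Upper bound).** *The test $\psi$, which does not depend on $m$, has level $\alpha$. Its power is at least $\eta$ throughout $\mathcal A(\epsilon)$ whenever $\epsilon^2\ge C\rho R$. Consequently,*
$$
\epsilon_*^2\asymp\rho\min\{R(n,m),\,mT\rho\}.
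$$

**Remark 1.** The proof of Theorem 1 uses mean matrices of rank at most three. The rate is therefore the same if, as in Fan et al. (2025), every $\Theta^{(t)}$ is required to have rank at most a fixed $K^*$, provided that $K^*\ge3$. We do not impose their eigenvalue or eigenvector conditions.

**Remark 2.** If $\Delta$ is semidefinite, Lemma 2 below confines it to $6K\sqrt m$ nodes. By Lemma 3(a), $\psi$ then needs only $\epsilon^2\ge C\rho H(\sqrt m)$. Matching $m$ with $s^2$ is thus valid for semidefinite changes, and the cube-root law comes from indefinite ones.

## 3 Exact constant of detection boundary

### 3.1 An extremal problem for low-rank matrices

Let $P$ be a real matrix of any size, with rows $P_k$ viewed as column vectors. Let $d_k$ be the number of nonzero entries of $P_k$. Define
$$
G_t=\sum_{k:\,d_k\ge t}P_kP_k^\top,\qquad \Phi(P)=\sum_{t\ge1}\sum_{l,l'}\{\cosh G_t(l,l')-1\},\qquad \kappa_K=\inf_{1\le\operatorname{rank}P\le K}\frac{\Phi(P)}{\|P\|_F^6}.
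$$

**Theorem 3.** *We have*
$$
\kappa_1=\min_{y>0}\frac{\cosh y-1}{y^3}\approx0.328,\qquad\qquad \frac34\cdot\frac{\kappa_1}{K^2}\le\kappa_K\le\frac{\kappa_1}{K^2}.
$$

The minimum is attained at the positive root $y\approx2.576$ of $y=3\tanh(y/2)$.

### 3.2 Sharp boundary and a multilinear CUSUM test

**Condition 1.** As $n\to\infty$, we have $T\le n$, $\ m/\sqrt{n\log n}\to\infty$, $\ m/n^2\to0$, and $mT\rho/R\to\infty$.

The last requirement keeps the boundary well below the largest possible signal. It allows $T\rho\to0$.

**Theorem 4 (Sharp boundary).** *Under Condition 1, for all fixed $0<\alpha<\eta<1$,*
$$
\epsilon_*^2=\{c_K+o(1)\}\,\rho(1-\rho)\,\{nm\log(n^2/m)\}^{1/3},\qquad c_K=\Big(\frac{4}{3\kappa_K}\Big)^{1/3}.
$$
*In particular, $c_1\approx1.596$ and $c_1K^{2/3}\le c_K\le1.101\,c_1K^{2/3}$.*

To attain this constant, we combine $\psi$ with a test that does not split the sample. Put $v=\rho(1-\rho)$ and
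$$
W^{(\tau)}=\sqrt{N_\tau/v}\,\Big(\frac1\tau\sum_{t\le\tau}X^{(t)}-\frac1{T-\tau}\sum_{t>\tau}X^{(t)}\Big).
$$
Fix a large integer $Q$. A *template* consists of a time $\tau\in[T-1]$, a nonempty set $I$ of at most $Qa$ nodes, and a multiset $Z$ of at most $n$ vectors in $\mathbb R^I$. These vectors take at most $Q$ distinct values, have norm at most $Q$, and have entries in $(Q\sqrt a)^{-1}\mathbb Z$. Define
$$
\Gamma(z,y)=\tfrac12\prod_{i\in I}(1+z_iy_i)+\tfrac12\prod_{i\in I}(1-z_iy_i)-1,
$$
$$
\xi_j=\frac1n\sum_{z\in Z}\Gamma(z,W^{(\tau)}_{I,j}),\qquad V=\frac1n\sum_{z,z'\in Z}\Gamma(z,z'),\qquad \chi(x)=\log(1+x+x^2/2).
$$
Let $\Pi'_s$ be the number of templates with $|I|=s$. The test $\phi$ rejects if some template satisfies
$$
\sum_{j\notin I}\chi(\xi_j)-V/2>\log(2n\Pi'_{|I|}/\alpha). \tag{2}
$$
The variables $\xi_j$ imitate the linearized likelihood ratio for sparse Gaussian mixtures (Ingster, 1997). Because they are multilinear, their null mean is exactly zero whatever the unknown edge variances are. The transformation $\chi$ is adapted from Catoni (2012).

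## 4 Discussions

We have shown that edge sparsity and node sparsity lead to different detection boundaries for low-rank changes, and we have characterized the former.

Several questions remain. For $K\ge2$ we have not evaluated $\kappa_K$ exactly. We conjecture that $\kappa_K=\kappa_1/K^2$, which would make $K$ disjoint thin rectangles least favorable. Our results do not cover growing $K$, or the exact constant for $m=O(\sqrt{n\log n})$. Finally, both tests use exhaustive search, and we make no claim about polynomial-time tests.

# Supplementary Material

## A Proofs of Theorems 1–2 and some key lemmas

Put $\varphi(s,k)=k\log\{1+\sqrt{nH(s)}/k\}$. This function is nondecreasing in both arguments and is at most $\sqrt{nH(s)}$. We call an alternative *missed* if $\psi$ has power less than $\eta$ there.

### A.1 Proof of Theorem 1

**Part I. A family of priors.** Fix an admissible $\tau$ and $\theta\in(0,\rho)$. Let $\mathbb P_0$ be the null law with mean matrix $\theta\mathbf 1\mathbf 1^\top$. Reserve $A$ disjoint pools of $w\ge2$ nodes each, and call the other $n'=n-Aw$ nodes columns. Let $z\in\mathbb R^A$ be a finitely supported random vector with the same law as $-z$.

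Draw a configuration $\omega$ by choosing, independently for each pool $r$, a uniform node $i_r$ in the pool and a uniform sign $e_r$. Draw an independent copy $z^{(j)}$ of $z$ for each column $j$. Set
$$
\Delta_{i_rj}=\Delta_{ji_r}=e_rz^{(j)}_r\{\theta(1-\theta)/N_\tau\}^{1/2},
$$
and set all other entries to zero. Let $\Theta^{(t)}=\theta\mathbf 1\mathbf 1^\top+\beta_t\Delta$, where $\beta_t=1-\tau/T$ for $t\le\tau$ and $\beta_t=-\tau/T$ otherwise. The signal strength is $\theta(1-\theta)\sum_j\|z^{(j)}\|^2$.

Let $\mathcal L_\omega$ be the likelihood ratio given $\omega$, and let $\mathcal L=\mathbb E_\omega\mathcal L_\omega$. If the prior gives mass at least $1-\delta$ to $\mathcal A(\epsilon)$, then the worst-case power of any level-$\alpha$ test is at most
$$
\alpha+\delta+\mathbb E_0|\mathcal L-1|. \tag{A.1}
$$

Let $\ell_x$ be the likelihood ratio of the $T$ observations on one pair with $\Delta_{ij}=x\{\theta(1-\theta)/N_\tau\}^{1/2}$. Since $\sum_t\beta_t^2=N_\tau$,
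$$
\mathbb E_0\ell_x\ell_{x'}=\prod_t(1+\beta_t^2xx'/N_\tau)\le e^{xx'}.
$$
For two configurations, put $\varsigma_r=e_re'_r\mathbb I(i_r=i'_r)$. Let $z'$ be an independent copy of $z$. Independence of the columns and symmetry of $z$ give
$$
\mathbb E_0\mathcal L_\omega\mathcal L_{\omega'}\le\{1+\sigma^2(\varsigma)/n'\}^{n'}\le e^{\sigma^2(\varsigma)},\qquad \sigma^2(\varsigma)=n'\,\mathbb E\Big\{\cosh\Big(\sum_r\varsigma_rz_rz'_r\Big)-1\Big\}. \tag{A.2}
$$
For independent configurations, the $\varsigma_r$ are independent and take each of the values $\pm1$ with probability $1/(2w)$.

**Part II. The case $m\ge m_0$, where $m_0$ is a large constant.** Take $\theta=\rho/2$ and $w=\lfloor n/(2A)\rfloor$, so that $n'\ge n/2$. Let $z=\pm\sqrt{y/A}\,\mathbf 1$ with total probability $B/n'$, and let $z=0$ otherwise. We choose $A$, $B$ and an auxiliary number $y_0$ as follows.

- If $m\le\sqrt{n\log n}$, take $A=1$, $B=m/2$ and $y_0=\log(1+\sqrt{n\log n}/m)$. Then $\cosh y_0-1\le(e^{y_0}-1)^2/2=n\log n/(2m^2)$.
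- If $m>\sqrt{n\log n}$, take $A=\lceil a/8\rceil$, $B=b/2$ and $y_0=1$. Here $1\le a<n$ and $b\le n$. Hence $A\le\min(a,n/4)$, and $\log w\ge cL$ by (1).

In both cases,
$$
By_0\asymp R,\qquad cm\le2AB\le m,\qquad (B^2/n')(\cosh y_0-1)\le CA\log w .
$$
Let $y=c_0\min(y_0,AT\rho)$, where $c_0\le h/4$ is a small constant. As $N_\tau\ge hT/2$, we have $|\Delta_{ij}|\le\rho/2$, so all mean matrices are admissible. Also $\operatorname{rank}\Delta\le2$.

With probability at least $1-4/B$, the number of nonzero $z^{(j)}$ lies in $[B/2,2B]$. On this event at most $m$ edges change, and the signal strength is at least $cc_0\rho\min(R,mT\rho)$.

For $|x|\le1$ we have $\cosh(xy_0)-1\le x^2(\cosh y_0-1)$. Therefore
$$
\sigma^2(\varsigma)\le Cc_0^2\,\frac{\log w}{A}\Big(\sum_r\varsigma_r\Big)^2 .
$$
Lemma 1 with $\zeta=1$ gives $\mathbb E_0\mathcal L^2\le1+Cc_0^2$. So (A.1) is less than $\eta$ if $c_0$ is small and $m_0$ is large.

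**Part III. The case $m<m_0$.** Here $R\le C\log n$. Change one uniformly chosen pair, with amplitude $x^2=c_0\min(\log n,T\rho)$. Then $\mathbb E_0\mathcal L^2\le1+e^{x^2}/\binom n2\to1$, and (A.1) applies again. ∎

### A.2 Proof of Theorem 2

Under the null, the terms of a probe are independent and symmetric. Condition on their absolute values and apply Hoeffding's inequality. A probe of size $s$ then rejects with probability at most $\alpha/(n\Pi_s)$, so $\psi$ has level $\alpha$.

Consider a missed alternative and put $M=\sqrt{T_0/(2\rho)}\,\Delta$. Since $N_\tau\le CT_0$, it suffices to show that $\mathcal E(M)\le CR$.

If $m\le n^{1/3}$, apply Lemma 3(a) to the endpoints of the changed edges. This gives $\mathcal E(M)\le Cm\log n\le CR$.

Now let $m>n^{1/3}$, and take $S$ from Lemma 2(c). Split $M_{S,S^c}$ by Lemma 2(b). Lemma 3(a) and (c) yield
$$
\mathcal E(M)\le C\Big\{H(H(|S|))+\sup_{s\ge1}\varphi(s,m/s)\Big\}.
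$$
For the first term, (1) gives
$$
H(H(|S|))\le C\sqrt m\,\log^2(en/\sqrt m)\le CbL^2e^{-L/4}. \tag{A.3}
$$
If $m\le\sqrt{n\log n}$, the middle expression is at most $Cm\le CR$. Otherwise the last expression is at most $CR$.

For the second term, suppose first that $m\le\sqrt{n\log n}$. Since $H(s)\le s\log(en)$,
$$
\varphi(s,m/s)\le\frac ms\Big\{\frac32\log s+\log\Big(1+\frac{\sqrt{n\log(en)}}m\Big)\Big\}\le CR .
$$
For larger $m$ we use
$$
\varphi(s,m/s)\le Cb\min(1,\sqrt{a/s}). \tag{A.4}
$$
If $s\le a$, this follows from $\sqrt{nH(a)}\le Cb$. If $s=a/x$ with $x\le1$, then $H(s)\le H(a)/x$, so the left side is at most $xb\log(1+Cx^{-3/2})\le Cb\sqrt x$.

Thus $\mathcal E(M)\le CR$. The last assertion of the theorem follows from Theorem 1 and the bound $N_\tau\mathcal E(\Delta)\le mT\rho^2/4$. ∎

### A.3 Lemmas 1–3 and their proofs

The first lemma is a truncated variant of an overlap bound of Cai, Ma and Wu (2015).

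**Lemma 1.** *Let $\Sigma$ be a sum of $A$ independent variables that take each of the values $\pm1$ with probability $1/(2w)$ and vanish otherwise. Suppose that $0<\zeta\le1$, $\ 0<\log w\le2\zeta\sqrt w$, and $0\le\lambda\le\log w/(8\zeta A)$. Then*
$$
\mathbb E\big\{e^{\lambda\Sigma^2}\mathbb I(|\Sigma|\le\zeta A)\big\}\le1+16\zeta\lambda A/\log w .
$$

*Proof.* For $0\le t\le\frac12\log w$,
$$
\mathbb Ee^{t\Sigma}\le\exp\{A(\cosh t-1)/w\}\le\exp\{At^2/(2\sqrt w)\}.
$$
Put $\lambda_0=\log w/(4\zeta A)$. For $0\le x\le\zeta A$, the choice $t=2\lambda_0x$ gives $\mathbb P(|\Sigma|\ge x)\le2e^{-\lambda_0x^2}$. The expectation in the lemma is therefore at most
$$
1+\int_0^\infty4\lambda xe^{(\lambda-\lambda_0)x^2}\,dx\le1+4\lambda/\lambda_0 .\qquad∎
$$

Part (a) of the next lemma is a standard sparse-basis argument; see Golovnev, Regev and Weinstein (2016).

**Lemma 2.**

*(a) In a matrix of rank at most $r$, the rows with at most $d$ nonzero entries are jointly supported on at most $rd$ columns.*

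*(b) Suppose that a matrix has rank at most $K$ and at most $m$ nonzero entries. Its nonzero rows can be split into at most $K$ groups so that a group of $s$ rows is supported on at most $Km/s$ columns.*

*(c) For every $\Delta$ in the alternative, there is a set $S$ with $|S|\le6K\sqrt m$, $\ \Delta_{S^c,S^c}=0$, and $\operatorname{rank}\Delta_{S,S^c}\le K$.*

*Proof.* (a) At most $r$ of these rows span all of them.

(b) Order the nonzero rows by decreasing number of nonzero entries, so that row $i$ has at most $m/i$. Let $\mathcal V_i$ be the span of rows $i,i+1,\dots$, and group the indices by the value of $\mathcal V_i$. There are at most $K$ groups. A group with last index $i$ has at most $i$ rows, all lying in $\mathcal V_i$. By (a), $\mathcal V_i$ is supported on at most $Km/i$ columns.

(c) At most $2\sqrt m$ rows have more than $\sqrt m$ nonzero off-diagonal entries. By (a), the other rows are supported on at most $4K\sqrt m$ columns. Let $S$ be the union of these two index sets. Then $\Delta_{S^c,S^c}=0$. Suppose that $\Delta_{I,J}$ is invertible, with $I\subset S$ and $J\subset S^c$. The principal submatrix on $I\cup J$ has determinant $\pm(\det\Delta_{I,J})^2\ne0$, so $2|I|\le2K$. ∎

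**Lemma 3.** *For a missed alternative, $M=\sqrt{T_0/(2\rho)}\,\Delta$ has the following properties.*

*(a) $\mathcal E(M_{S,S})\le CH(|S|)$ for every nonempty $S$.*

*(b) Let $|I|=s\ge1$ and $\nu=\sqrt{nH(s)}$. Let $x_1\ge x_2\ge\cdots$ be the numbers $\|M_{I,j}\|^2$, $j\notin I$. Then $x_k\le C\log(e+\nu/k)$ for all $k\ge CH(s)$.*

*(c) If $I$ and $J$ are disjoint and nonempty, then $\|M_{I,J}\|_F^2\le C\{H(H(|I|))+\varphi(|I|,|J|)\}$.*

*Proof.* We start with three observations.

First, $\mathbb Z^s$ contains at most $e^{Cs}$ points of norm at most $4\sqrt{Ks}$. Hence $\log(n\Pi_s/\alpha)\le CH(s)$. For a probe of size $s$, let $\mathsf m=\sum\mathbb E\xi_k$ and $\mathsf v=\sum\mathbb E\xi_k^2$, and suppose that $\mathsf m\ge0$. By the inequalities of Chebyshev and Markov, with probability at least $\eta$ we have both $\sum\xi_k\ge\mathsf m-C\sqrt{\mathsf v}$ and $\sum\xi_k^2\le C\mathsf v$. Since the alternative is missed,
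$$
\mathsf m^2\le CH(s)\,\mathsf v. \tag{A.5}
$$

Second, rounding toward zero maps an $s$-sparse unit vector into $\mathcal U_s$. The error is at most $\delta_0=1/(4\sqrt K)$, and no entry grows in absolute value.

Third, put $\mu=\sqrt{\rho T_0/2}$. Then $|M_{ij}|\le\mu$. For $i\ne j$, the variable $Y_{ij}-M_{ij}$ has variance at most one and is a sum of independent centered terms bounded by $1/(2\mu)$. If $\|u\|\le1$, $u_j=0$ and $r\|u\|_\infty\le\mu$, Bernstein's inequality gives
$$
\mathbb P\{\pm(U_j-\mathbb EU_j)\ge r\}\le e^{-r^2/3}. \tag{A.6}
$$

(a) Some bipartition $S=I\cup J$ has $\|M_{I,J}\|_F^2\ge\mathcal E(M_{S,S})/2$. The top singular value $\sigma$ of $M_{I,J}$ then satisfies $\sigma^2\ge\mathcal E(M_{S,S})/(4K)$. Round its singular vectors to $u,v\in\mathcal U_{|S|}$. The resulting probe of the first kind has $\mathsf m=u^\top Mv\ge\sigma/2$ and $\mathsf v\le1$. Now apply (A.5).

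(b) Assume that $x_k>0$. The $k$ largest columns span a space of dimension at most $2K$. Their squared cosines, summed over all ordered pairs, are therefore at least $k^2/(2K)$. So one of these columns has absolute cosine at least $2\delta_0$ with at least $k/(4K)$ of them. Normalize that column and round it to $u\in\mathcal U_s$. Then $\|u\|_\infty\le\mu/\sqrt{x_k}$, and $|\mathbb EU_j|\ge\delta_0\sqrt{x_k}$ for at least $k/(4K)$ indices $j$.

Let $r=\min(\lfloor\delta_0\sqrt{x_k}/2\rfloor,n)$. We may assume $r\ge3$, since otherwise $x_k\le C$. Use the probe with $g(x)=\operatorname{sign}(x)\mathbb I(|x|>r)$. With $p_\pm=\mathbb P(\pm U_j>r)$,
$$
\mathbb E\xi_j=(p_+-p_-)^2,\qquad \mathbb E\xi_j^2=\mathbb E\xi_j+4p_+p_- .
$$
By (A.6), $\min(p_+,p_-)\le e^{-r^2/3}$ for every $j$, and $\mathbb E\xi_j\ge(1-2e^{-3})^2$ for the $k/(4K)$ indices above. Hence $\mathsf m\ge k/(5K)$ and $\mathsf v\le\mathsf m+4ne^{-r^2/3}$. Then (A.5) gives
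$$
k\le C_1\{H(s)+\nu e^{-r^2/6}\}.
$$
If $k\ge k_0:=\lceil2C_1H(s)\rceil$, it follows that $e^{r^2/6}\le2C_1\nu/k$. This excludes $r=n$ and proves (b).

(c) Keep the notation of (b). We must bound $x_1+\dots+x_k$ for $k=|J|$. By (a), the terms with index at most $k_0$ sum to at most $CH(s+k_0)\le CH(H(s))$. If $k\le\nu$, then by (b) the other terms sum to at most
$$
C\sum_{i\le k}\log(e+\nu/i)\le C\varphi(s,k).
$$
If $k>\nu$, then $\varphi(s,k)\ge\nu\log2$. It thus remains to show that the set $J'$ of columns with index greater than $\max(k_0,\nu)$ has energy at most $C\nu$.

By (b), each column in $J'$ has squared norm at most a constant $C_2\ge1$. Round the top left singular vector of $M_{I,J'}$ to $u\in\mathcal U_s$. Then
$$
\|M_{I,J'}\|_F^2\le8K\sum_{j\in J'}(\mathbb EU_j)^2 .
$$
Use the probe with $g(x)=\operatorname{sign}(x)\min(|x|,r)$ and $r=\lceil2\sqrt{C_2}\,\{n/H(s)\}^{1/4}\rceil$. Put $g_j=\mathbb Eg(U_j)$. Since $g$ is 1-Lipschitz, $\operatorname{Var}g(U_j)\le1$. Therefore
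$$
\mathbb E\xi_j=g_j^2,\qquad \mathbb E\xi_j^2\le(1+g_j^2)^2\le2+2r^2g_j^2 .
$$
Now (A.5) gives $\sum_jg_j^2\le C\{\nu+r^2H(s)\}\le C\nu$. For $j\in J'$ we have $|\mathbb EU_j|\le r/2$, and so
$$
|g_j-\mathbb EU_j|\le\mathbb E(|U_j-\mathbb EU_j|-r/2)_+\le1/(2r).
$$
Hence $\sum_{j\in J'}(\mathbb EU_j)^2\le C\nu+n/(2r^2)\le C\nu$. ∎

## B Proofs of Theorems 3–4

### B.1 Proof of Theorem 3

Let $\kappa=\min_{y>0}(\cosh y-1)/y^3$, so that $\cosh y-1\ge\kappa|y|^3$ for all real $y$. Taking $P=\sqrt y\,I_K$ at the minimizing $y$ gives $\kappa_K\le\kappa/K^2$.

Suppose that $P=ux^\top$, where $\|u\|=1$ and $x$ has $d$ nonzero entries. Then $G_t=xx^\top$ for $t\le d$. By Hölder's inequality, $\Phi(P)\ge\kappa d\|x\|_3^6\ge\kappa\|x\|^6$. Hence $\kappa_1=\kappa$.

For general $K$, we first show that every finitely supported real sequence $(f_t)_{t\ge1}$ satisfies
$$
\frac34f_1^4\le\Big(\sum_t|f_t|^3\Big)\Big(\sum_t\frac{|f_t-f_{t+1}|}t\Big). \tag{A.7}
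$$
For $0<y<|f_1|$, let $t(y)$ be the least $t$ with $|f_{t+1}|\le y$. The first factor in (A.7) is at least $\int_0^{|f_1|}3y^2t(y)\,dy$. Since $t(y)=t$ implies $|f_{t+1}|\le y<|f_t|$, the second factor is at least $\int_0^{|f_1|}dy/t(y)$. The Cauchy–Schwarz inequality proves (A.7).

Apply (A.7) to each sequence $G_t(l,l')$, take square roots, and sum over $(l,l')$. A second use of Cauchy–Schwarz yields
$$
\frac34\|G_1\|_F^4\le\frac{\Phi(P)}\kappa\sum_k\frac{\|P_k\|_1^2}{d_k}\le\frac{\Phi(P)}\kappa\,\|P\|_F^2,
$$
where the sum runs over the nonzero rows. The matrix $G_1=P^\top P$ has rank at most $K$, so $\|G_1\|_F^2\ge\|P\|_F^4/K$. Thus $\Phi(P)\ge3\kappa\|P\|_F^6/(4K^2)$. ∎

### B.2 Proof of Theorem 4

Condition 1 and (1) imply that $L$, $a$ and $aT\rho$ tend to infinity, that $b=o(n)$, and that $\log n=o(aL)$. We must prove that $\epsilon_*^2\sim v(2/\kappa_K)^{1/3}b$. Fix $\gamma\in(0,1/4)$.

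#### Part I. Lower bound

We use a second moment truncated on subsets of rows, an idea taken from Butucea and Ingster (2013) and Arias-Castro and Verzelen (2014).

Fix a $p\times q$ matrix $P$ of rank at most $K$, with $d_1\ge\dots\ge d_p\ge1$. Constants in this part may also depend on $P$ and $\gamma$. Define
$$
f(x)=\sum_{l,l'}\Big\{\cosh\Big(\sum_kx_kP_{kl}P_{kl'}\Big)-1\Big\}=\sum_{r=2,4,\dots}\frac1{r!}\sum_{k_1,\dots,k_r}x_{k_1}\cdots x_{k_r}\Big(\sum_lP_{k_1l}\cdots P_{k_rl}\Big)^2 .
$$
All coefficients are nonnegative, and all monomials have degree at least two. Let $g_k>0$ be the sum of the coefficients of the monomials whose largest index is $k$. Each set $\{k:d_k\ge t\}$ is an initial segment, so $\Phi(P)=\sum_kd_kg_k$. Comparing monomials also gives
$$
f(x)\le\sum_kg_kx_k\ \text{ on }[0,1]^p,\qquad f(x)\le f(\mathbf 1)\|x\|^2\ \text{ on }[-1,1]^p. \tag{A.8}
$$

*Step 1: the prior.* Use the construction of Section A.1 with $\theta=(1-\gamma)\rho$ and
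$$
B=\Big\{\frac{2(1-4\gamma)}{\Phi(P)}\Big\}^{1/3}b,\qquad A_k=\Big\lceil\frac{B^2g_k}{2(1-3\gamma)nL}\Big\rceil,\qquad A=\sum_kA_k,\qquad w=\Big\lfloor\frac n{AL}\Big\rfloor .
$$
Then $A_k\asymp a$, $\ n'\sim n$ and $\log w\sim L$. Assign type $k$ to $A_k$ of the pools. For each $l\in[q]$, with probability $B/n'$, let $z$ be a random sign times the vector that equals $P_{kl}/\sqrt{A_k}$ on the pools of type $k$. Otherwise let $z=0$.

We have $\operatorname{rank}\Delta\le2K$ and $|\Delta_{ij}|\le C\sqrt{\rho/(aT)}=o(\rho)$, so the mean matrices are admissible. By the law of large numbers, the number of changed edges is
$$
\{1+o_p(1)\}B\sum_kA_kd_k=\{1+o_p(1)\}\frac{1-4\gamma}{1-3\gamma}\,m .
$$
The signal strength is $\{1+o_p(1)\}\theta(1-\theta)B\|P\|_F^2$. By (A.1), it suffices to prove that $\mathbb E_0|\mathcal L-1|\to0$, and then to let $\gamma\to0$ and optimize over $P$.

*Step 2: truncation.* For $J\subset[A]$, let $\mathcal L_{\omega,J}$ be the likelihood ratio, given $\omega$, of the data in the rows $\{i_r:r\in J\}$ and the $n'$ columns. It is a product of $n'$ factors $1+y_j$ that are independent under $\mathbb P_0$. They satisfy $y_j\ge-qB/n'=-o(1)$ and $\mathbb E_0y_j=0$. The computation behind (A.2), together with (A.8), gives
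$$
\sum_j\mathbb E_0y_j^2\le\sigma^2(\mathbf 1_J)\le\{2+o(1)\}(1-3\gamma)|J|\log w .
$$
By Taylor's theorem,
$$
(1+y_j)^{1+\gamma}\le1+(1+\gamma)y_j+\{1+o(1)\}\gamma(1+\gamma)y_j^2/2 .
$$
Let $\mathbb P_\omega$ be the law of the data given $\omega$. Since $(1+\gamma)(1-3\gamma)<1-2\gamma$, Markov's inequality gives, for large $n$,
$$
\mathbb P_\omega\big(\mathcal L_{\omega,J}>w^{(1-\gamma)|J|}\big)\le w^{-\gamma(1-\gamma)|J|}\,\mathbb E_0\mathcal L_{\omega,J}^{1+\gamma}\le w^{-\gamma^2|J|}.
$$
Fix a small $\zeta>0$ and put $A_*=\zeta\min_kA_k$. Let $\mathcal G_\omega$ be the event that $\mathcal L_{\omega,J}\le w^{(1-\gamma)|J|}$ whenever $|J|>A_*$. Then $\mathbb P_\omega(\mathcal G_\omega^c)\le2^Aw^{-\gamma^2A_*}\to0$. So $\tilde{\mathcal L}=\mathbb E_\omega\{\mathcal L_\omega\mathbb I(\mathcal G_\omega)\}$ satisfies $\mathbb E_0|\mathcal L-\tilde{\mathcal L}|\to0$.

*Step 3: the second moment.* For two configurations, let $J=\{r:i_r=i'_r\}$. Under $\mathbb P_0$, the ratios $\mathcal L_\omega$ and $\mathcal L_{\omega'}$ are independent given their shared rows. If $|J|>A_*$, then
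$$
\mathbb E_0\{\mathcal L_\omega\mathcal L_{\omega'}\mathbb I(\mathcal G_\omega)\}\le\mathbb E_0\big\{\mathcal L_{\omega,J}\mathcal L_{\omega',J}\,\mathbb I(\mathcal L_{\omega,J}\le w^{(1-\gamma)|J|})\big\}\le w^{(1-\gamma)|J|}.
$$
A given $J$ occurs with probability at most $w^{-|J|}$. These pairs therefore contribute at most $2^Aw^{-\gamma A_*}=o(1)$ to $\mathbb E_0\tilde{\mathcal L}^2$.

Let $\Sigma_k$ be the sum of $\varsigma_r$ over the pools of type $k$. These sums are independent, and $|J|\le A_*$ implies $|\Sigma_k|\le\zeta A_k$ for every $k$. By (A.8),
$$
\sigma^2(\varsigma)=\frac{B^2}{n'}f\Big(\frac{\Sigma_1}{A_1},\dots,\frac{\Sigma_p}{A_p}\Big)\le CL\sum_k\frac{\Sigma_k^2}{A_k}.
$$
By (A.2) and Lemma 1, the pairs with $|J|\le A_*$ contribute at most $(1+C\zeta)^p$. Since $\mathbb E_0\tilde{\mathcal L}\to1$, we obtain $\limsup\mathbb E_0|\mathcal L-1|\le C\sqrt\zeta$. Letting $\zeta\to0$ completes this part.

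#### Part II. Upper bound

We reject if $\phi$ rejects or if $\psi$, run at level $\alpha/2$, rejects. The integer $Q$ is chosen below in terms of $\gamma$.

*Step 1: size.* Write $z^F=\prod_{i\in F}z_i$. Then $\Gamma(z,y)=\sum_Fz^Fy^F$, where $F$ runs over the nonempty subsets of $I$ of even size. Under the null, the entries of $W^{(\tau)}_{I,I^c}$ are independent and centered, with variance at most one. Hence
$$
\mathbb E\xi_j=0,\qquad \mathbb E\xi_j^2\le\sum_F\Big(\frac1n\sum_{z\in Z}z^F\Big)^2=\frac Vn .
$$
It follows that $\mathbb E\exp\{\sum_j\chi(\xi_j)\}\le e^{V/2}$. By Markov's inequality and a union bound, $\phi$ has level $\alpha/2$.

Counting lattice points and multiplicities, and using $T\le n$, the threshold in (2) is at most
$$
H(|I|)+C_Q(a+\log n)\le|I|L+o(aL). \tag{A.9}
$$
Here we used $H(s)\le s\log(n/a)+a$ and $\log(n/a)\sim L$.

For the power, redefine $M=\sqrt{N_\tau/v}\,\Delta$, and suppose that
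$$
E:=\mathcal E(M)\ge(1+\gamma)(2/\kappa_K)^{1/3}b .
$$
We may assume that $\psi$ misses this alternative. The new $M$ is a bounded multiple of the old one, so Lemma 3 applies to it, and $E\le Cb$ by Theorem 2. We construct a template that satisfies (2) with probability tending to one. All estimates below are uniform over such alternatives.

*Step 2: trimming.* Take $S$ from Lemma 2(c). By (A.3), $H(H(|S|))=o(b)$. So Lemma 3(a) shows that $M_{S,S^c}$ has energy $E-o(b)$. Fix a small $\delta>0$, and set the following parts of $M_{S,S^c}$ to zero, in order.

1. The rows with fewer than $\delta b$ nonzero entries. By Lemma 2(a) and (b), they form at most $K$ groups, and a group of $s$ rows occupies at most $K\min(\delta b,m/s)$ columns.
2. The rows with more than $b/\delta$ nonzero entries or with energy above $E/(\delta a)$. There are at most $2\delta a$ of these, and $\sqrt{nH(2\delta a)}\sim\sqrt{2\delta}\,b$.
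3. The columns whose remaining energy exceeds $E/(\delta b)$. There are at most $\delta b$ of these, and at most $a/\delta$ nonzero rows remain.

By (A.4) and monotonicity, $\varphi(s,\min(\delta b,m/s))\le C\sqrt\delta\,b$ for every $s$. Lemma 3(c) therefore shows that each operation removes energy at most $C\sqrt\delta\,b+o(b)$, with $C$ independent of $\delta$. For small enough $\delta$ and large $n$, the resulting matrix $P$ satisfies
$$
\|P\|_F^2\ge(1+\gamma/2)(2/\kappa_K)^{1/3}b .
$$
It has rank at most $K$ and at most $m$ nonzero entries. For some constant $\Lambda=\Lambda(\delta)\ge1$, it has at most $\Lambda a$ nonzero rows, each of energy at most $\Lambda b/a$. Its set $J$ of nonzero columns has size at most $\Lambda b$, and each column has energy at most $\Lambda$. From now on, constants may depend on $\Lambda$.

*Step 3: choosing the rows.* Let $I_t$ be the set of rows of $P$ with at least $t$ nonzero entries, and put
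$$
\Psi(I)=\frac1n\sum_{j,j'\in J}\{\cosh\langle P_{I,j},P_{I,j'}\rangle-1\}.
$$
By the definition of $\kappa_K$,
$$
\sum_{t\ge1}\Psi(I_t)=\Phi(P)/n\ge2(1+\gamma)mL,\qquad\text{while}\qquad\sum_{t\ge1}|I_t|\le m .
$$
Only the indices $t\le\Lambda b$ contribute. Hence some $I=I_t$ satisfies
$$
\Psi(I)/2\ge|I|L+(\gamma/\Lambda)\,aL. \tag{A.10}
$$
Note that $P_{I,j}=M_{I,j}$ for $j\in J$.

*Step 4: choosing the vectors.* The vectors $P_{I,j}$ lie in a ball of radius $\sqrt\Lambda$ in a space of dimension at most $K$. Partition this ball into a bounded number of cells of diameter at most $\zeta$. Replace each $P_{I,j}$, $j\in J$, by the average of the vectors in its cell, and round the result toward zero to the grid $(Q\sqrt a)^{-1}\mathbb Z$. Call the new vector $z_j$, and let $Z=(z_j)_{j\in J}$.

If $Q$ is large in terms of $K$, $\Lambda$ and $\zeta$, then $(\tau,I,Z)$ is a template and $\|z_j-P_{I,j}\|\le2\zeta$. By convexity, for all $z\in Z$ and $i\in I$,
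$$
\|z\|^2\le\Lambda,\qquad|z_i|\le\rho\sqrt{N_\tau/v},\qquad\sum_{z'\in Z}(z'_i)^2\le\Lambda b/a .
$$
Telescoping the product gives $|\prod_i(1+t_i)-e^{\sum t_i}|\le\frac12(\sum t_i^2)\,e^{\sum|t_i|}$. Hence, for every $y\in\mathbb R^I$,
$$
\sum_{z\in Z}\big|\Gamma(z,y)-\{\cosh\langle z,y\rangle-1\}\big|\le\frac{\Lambda b}a\,\|y\|^2e^{\sqrt\Lambda\|y\|}. \tag{A.11}
$$
Since $b^2/n=aL$ and $\cosh$ is Lipschitz on bounded sets,
$$
V\le\Psi(I)+C\zeta aL+o(aL). \tag{A.12}
$$

*Step 5: the mean of the statistic.* The sum in (2) also runs over columns outside $J$, which we now control. Put $x_j=\|M_{I,j}\|^2$ for $j\notin I$. For $k\ge a$, the $k$th largest $x_j$ is at most $C\log(e+b/k)$. When $k\ge CaL$, this is Lemma 3(b). When $a\le k<CaL$, Lemma 3(a) bounds it by $CH(|I|+k)/k\le CL$, and $\log(b/k)\ge L/3$ by (1).

Call $j\notin I$ *regular* if $j\in J$ or if $x_j$ is not among the $\lfloor a\rfloor$ largest values. For every fixed $C'$,
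$$
\sum_{j\text{ regular}}x_je^{C'\sqrt{x_j}}=O(b),\qquad\sum_{j\text{ regular}}e^{C'\sqrt{x_j}}=O(n). \tag{A.13}
$$
Indeed, the term of order $k\in[a,b]$ in the first sum is $O(\sqrt{b/k})$. The other regular $x_j$ are bounded, and their sum is at most $E$. The second estimate follows from the first.

By multilinearity, $\mathbb E\xi_j=n^{-1}\sum_{z\in Z}\Gamma(z,M_{I,j})$. Apply (A.11) and (A.13), and discard the nonnegative terms $\cosh\langle z,M_{I,j}\rangle-1$ with $j\notin J$. This gives
$$
\sum_{j\text{ regular}}\mathbb E\xi_j\ge\Psi(I)-C\zeta aL-o(aL). \tag{A.14}
$$

*Step 6: fluctuations.* For $z\in Z$, let $\varepsilon_{ij}=z_i(W^{(\tau)}_{ij}-M_{ij})$. Its variance is at most $z_i^2$. It is a sum of independent centered terms bounded by $|z_i|/\sqrt{N_\tau v}\le2$. Thus $\mathbb E\varepsilon_{ij}^4\le(3\Lambda+4)z_i^2$ and $\mathbb E|\varepsilon_{ij}|^3\le Cz_i^2$. Expanding the fourth power gives
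$$
\mathbb E(1\pm z_iW^{(\tau)}_{ij})^4\le(1+|z_iM_{ij}|)^4(1+Cz_i^2).
$$
Multiplying over $i$ and applying Minkowski's inequality, we get $(\mathbb E\xi_j^4)^{1/4}\le C(b/n)e^{\sqrt{\Lambda x_j}}$. By (A.13),
$$
\sum_{j\text{ regular}}\mathbb E\xi_j^2=O(aL),\qquad\sum_{j\text{ regular}}\mathbb E|\xi_j|^3=O(b^3/n^2)=o(aL).
$$
Since $1+x+x^2/2\ge1/2$, we have $\chi\ge-\log2$ and $|\chi'(x)-1|\le x^2$. In particular, $|\chi(x)-x|\le|x|^3/3$. The nonregular columns contribute at least $-a\log2=-o(aL)$ to the sum in (2). Chebyshev's inequality, with (A.10), (A.12) and (A.14), now yields
$$
\sum_{j\notin I}\chi(\xi_j)-V/2\ \ge\ |I|L+(\gamma/\Lambda-C\zeta)\,aL-o_p(aL).
$$
The constant $C$ does not depend on $\zeta$ or $Q$. Choose $\zeta$ so that $C\zeta\le\gamma/(2\Lambda)$, and then choose $Q$ as in Step 4. By (A.9), $\phi$ rejects with probability tending to one. Since $\gamma$ was arbitrary, this completes the proof of Theorem 4. ∎
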